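# Dual Factors and Differentiable Gram Decomposition of One-Parameter Semidefinite Matrices and their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(t)$ be a positive semidefinite $n\times n$ real, complex or quaternion matrix function on an open interval. Its rank may change arbitrarily, subject to being at most $N$, and at most $N-1$ in the real case. This paper proves that $A=BB^*$ with an $n\times N$ factor $B$ of class $C^m$ if and only if, at every point, some dual matrix of order $m$ approximates the set of factors with a locally uniform Taylor error. The dual matrices at different points need not be compatible, and no derivative is lost. Two applications to real and complex matrices follow. First, a $C^m$ factor with any finite number of columns can be replaced by a $C^m$ factor with $n$ complex or $n+1$ real columns. Second, every $A$ of class $C^{2m}$ has such a factor, which extends Bony's two-squares theorem to matrices. In general these factors cannot be triangular.

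## 1 Introduction

A dual matrix $A_s+\epsilon A_i$, with $\epsilon^2=0$, records a matrix together with its derivative along a curve. This explains the use of dual matrices in kinematics and automatic differentiation, and many classical decompositions have been extended to them [10, 20]. Xu, Wei and Yan [20, Theorem 4.3] give the dual Cholesky decomposition for positive definite $A_s$. In that case the infinitesimal part of the factor is the derivative of the true Cholesky factor.

They also consider semidefinite $A_s$ [20, Remark 4.3], where two difficulties appear. The dual equations can be unsolvable, as for $A_s=0$, $A_i=1$. Moreover, solutions found separately at each point of a curve need not be derivatives of any factor of that curve. So the basic question is when pointwise dual factors guarantee a differentiable decomposition $A(t)=B(t)B(t)^*$.

For constant rank, smooth decompositions are well understood [6]. For variable rank, a $C^2$ semidefinite matrix function has a locally Lipschitz square root [9, 15]. In one variable it has a $C^1$ factor, by the lifting theorem of Parusiński and Rainer [14]. At higher order, Bony [4] proved that a nonnegative scalar $C^{2m}$ function of one variable is a sum of two squares of $C^m$ functions; see also [13]. One square is not enough [5]. Korobenko and Sawyer [12] obtain $C^{2,\delta}$ matrix decompositions in several variables under structural conditions on the entries, and give counterexamples without them.

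This paper treats one parameter on an open interval and every order $m\ge1$.

1. Theorem 3.1 shows that a $C^m$ factor with $N$ columns exists exactly when uniform dual factors exist, in the sense of Definition 2.1. It holds over $\mathbb C$ and $\mathbb H$, and over $\mathbb R$ when the rank stays below $N$.
2. Theorem 4.1 compresses any $C^m$ factor to $n$ complex or $n+1$ real columns without loss of regularity. In particular, every finite sum of squares of real $C^m$ functions of one variable is a sum of two such squares.
3. Theorem 4.2 gives every real or complex semidefinite $C^{2m}$ matrix function a $C^m$ factor of this width, and has a sharp Hölder version. The scalar case is due to Bony, and the step from $C^2$ to $C^1$ follows from [14].

The main step reconciles finitely many dual factors by rational unitary matrices of bounded degree. A count of zeros then shows that boundedly many points suffice for each elimination step. We also use three known ideas: localization at a variable scale [4, 8], reduction to a slice of a group action [1, 14], and the elementary factors of Potapov [16].

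Section 2 collects notation and standard tools. Section 3 proves the criterion, and Section 4 gives its applications. Section 5 contains examples showing the limits of the results.

## 2 Preliminaries

### 2.1 Dual Matrices and Gram Factors

Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and fix $m\ge1$. For $X\in\mathbb F^{n\times N}$, write $|X|$ for the Frobenius norm, $\|X\|_2$ for the spectral norm, and $\sigma_1(X)\ge\dots\ge\sigma_n(X)\ge0$ for the singular values. We call $X$ a *Gram factor of width $N$* of $XX^*$.

Let $G_N$ be $SO(N)$, $U(N)$ or $Sp(N)$, according to $\mathbb F$. This group is compact and connected. Put
$$d(X,Y)=\min_{U\in G_N}|XU-Y| .$$
This is a pseudometric, and $|\sigma_i(X)-\sigma_i(Y)|\le d(X,Y)$. If $\mathbb F\neq\mathbb R$ or $\operatorname{rank}Y<N$, then $YG_N$ is the set of all Gram factors of width $N$ of $YY^*$.

A *dual matrix of order $m$* is $X_0+\epsilon X_1+\dots+\epsilon^mX_m$ with $\epsilon^{m+1}=0$. At a point $x$, we identify it with the polynomial $p_x(t)=\sum_jX_j(t-x)^j$.

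A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We write $\phi(h)=h^m\omega(h)$, so that
$$\lambda^m\phi(h)\le\phi(\lambda h)\le\lambda^{m+1}\phi(h),\qquad\lambda\ge1 .$$

**Definition 2.1.** Let $A$ be positive semidefinite of rank at most $N$ on an open interval $I$. We say that $A$ has *uniform dual factors* of order $m$ and width $N$ if the following holds. For each compact interval $J\subset I$ there are a modulus $\omega$ and $n\times N$ polynomials $p_x$ of degree at most $m$ such that
$$\min\{|p_x(t)-X| : XX^*=A(t)\}\le\phi(|t-x|),\qquad x,t\in J. \tag{2.1}$$

Condition (2.1) gives $A(t)=p_x(t)p_x(t)^*+o(|t-x|^m)$. For $m=1$ it therefore implies the dual Cholesky equations $A_s=X_0X_0^*$ and $A_i=X_0X_1^*+X_1X_0^*$, without the triangular shape. No continuity of $x\mapsto p_x$ is required.

### 2.2 Function Spaces

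For a $C^m$ function $f$ on an interval $J$, put
$$[f]_J=\sup_{s\ne t}\frac{|f^{(m)}(t)-f^{(m)}(s)|}{\omega(|t-s|)},\qquad \|f\|_J=\max_{j\le m}\sup_J|f^{(j)}|+[f]_J .$$
The class $C^{m,\omega}$ consists of the functions for which these quantities are locally finite. We write $C^{m,\alpha}$ when $\omega(h)=h^\alpha$.

Constants $C,c>0$ depend only on $m,n,N$ and on any bound $K\ge1$ in the statement at hand. They never depend on $\omega$. The notation $a\asymp b$ means $cb\le a\le Cb$.

*Rescaling at $(y,h)$* replaces $f(t)$ by $f(y+ht)/\phi(h)$ and $\omega(t)$ by $\omega(ht)/\omega(h)$. It preserves $[f]$ and makes $\omega(1)=1$.

Suppose that $\omega(1)=1$ and $1/K\le|J|\le K$. Then $\omega(t)\ge\min(t,1)$, so $\|\cdot\|_J$ is dominated by the $C^{m+1}$ norm. It obeys the usual bounds for products and for composition with smooth maps. Taylor's formula also gives
$$\|f\|_J\le C\Big(\sup_J|f|+[f]_J\Big). \tag{2.2}$$

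The next lemma is classical. Part (a) is the converse of Taylor's theorem.

**Lemma 2.1.** Each of the following conditions implies $f\in C^m(J)$ and $[f]_J\le C$.

(a) For each $x\in J$ there is a polynomial $p_x$ of degree at most $m$ with $|f(t)-p_x(t)|\le K\phi(|t-x|)$ on $J$.

(b) There is a 1-Lipschitz function $\rho\ge0$ such that $f=0$ where $\rho=0$. At every other $y\in J$, the restriction of $f$ to $|t-y|\le\rho(y)/K$, rescaled at $(y,\rho(y))$, has norm at most $K$.

*Proof.* (a) Markov's inequality on the segment from $x$ to $y$ gives
$$|p_x^{(j)}(y)-p_y^{(j)}(y)|\le C|x-y|^{m-j}\omega(|x-y|).$$
Hence the functions $f_j(x)=p_x^{(j)}(x)$ satisfy $f_0=f$ and $f_j'=f_{j+1}$ for $j<m$, and $f_m$ has modulus $C\omega$.

(b) Where $\rho>0$ we have $|f^{(j)}|\le K\rho^{m-j}\omega(\rho)$. So the derivatives up to order $m$ exist and vanish where $\rho=0$. If $|s-t|\le\max(\rho(s),\rho(t))/K$, the local bound applies to $f^{(m)}(t)-f^{(m)}(s)$. Otherwise both terms have norm at most $C\omega(|s-t|)$. ∎

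### 2.3 Rational and Algebraic Functions

Matrix functions are continued to complex arguments through their real coordinates. Let $J$ be a compact interval with $1/K\le|J|\le K$. A function on $J$ is *$K$-algebraic* if each real coordinate $f$ extends holomorphically to the $1/K$-neighbourhood of $J$ and satisfies a nontrivial polynomial equation in $(z,f(z))$ of degree at most $K$. Its size is not restricted. By elimination, boundedly many arithmetic operations and square roots keep the degree bounded.

**Lemma 2.2.**

(a) Let $f$ be rational of degree at most $K$, with $|f|\le1$ on a subset of $[-1,1]$ of measure at least $1/K$. Then $|f(z)|\le C$ whenever $|z|\le1$ and $z$ is at distance at least $1/K$ from the poles.

(b) If $f$ is $K$-algebraic on $J$, then $|f|\le C\sup_J|f|$ on the $1/(2K)$-neighbourhood of $J$. Hence its $C^{m+1}(J)$ norm is at most $C\sup_J|f|$.

*Proof.* It suffices to treat scalar $f$.

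(a) Write $f=u/w$, where $w=\prod(z-\zeta)/(1+|\zeta|)$ runs over the poles with multiplicity. Then $|w|\le1$ on $[-1,1]$, so the Remez inequality bounds the polynomial $u$ on the unit disc. At the points in question, $|w|\ge c$.

(b) This is a Bernstein inequality for algebraic functions; compare [18]. Suppose it fails. After an affine change of variable, there are nonconstant $f_k$ on a fixed neighbourhood of a fixed $J$, with $\sup_J|f_k|=1$, whose suprema on a fixed smaller neighbourhood tend to infinity.

Each $f_k$ takes the values $0$ and $1$ at no more than $2K$ points. Pass to a subsequence along which these points converge. Away from their limits, the sequence is normal by Montel's theorem. It is bounded on $J$, so a subsequence is bounded on a contour that surrounds the smaller neighbourhood and avoids those limits. This contradicts the maximum principle. ∎

### 2.4 Polynomial Gram Factors

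The following known results are used only in Section 4.

**Lemma 2.3.** Let $\Pi$ be an $n\times n$ matrix polynomial that is positive semidefinite on $\mathbb R$.

(a) [17] There is a complex $n\times n$ polynomial $Y$ with $\Pi=YY^*$ on $\mathbb R$. If $\det\Pi\not\equiv0$, it can be chosen invertible throughout the open upper half-plane.

(b) [3, 11] If $\Pi$ is real, there is a real $n\times(n+1)$ polynomial $Y$ with $\Pi=YY^\top$.

In both cases $2\deg Y=\deg\Pi$, because $|Y|^2=\operatorname{tr}\Pi$.

## 3 Differentiable Gram Decomposition (DGram)

In this section we prove the criterion for a differentiable Gram decomposition.

**Theorem 3.1.** (DGram) Let $I$ be an open interval, and let $A:I\to\mathbb F^{n\times n}$ be positive semidefinite with $\operatorname{rank}A(t)\le N$. If $\mathbb F=\mathbb R$, assume $\operatorname{rank}A(t)\le N-1$. Then
$$A=BB^*\quad\text{for some } B\in C^m(I,\mathbb F^{n\times N})$$
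if and only if $A$ has uniform dual factors of order $m$ and width $N$. If the moduli in (2.1) are constant multiples of one modulus $\omega$, then $B$ can be taken in $C^{m,\omega}$.

We derive this from a quantitative statement. Call $B$ a *lift* of a function $\beta$ if $d(B(t),\beta(t))=0$ for all $t$.

**Theorem 3.2.** Let $\beta:\mathbb R\to\mathbb F^{n\times N}$ be any function that vanishes outside a bounded set. Suppose that for each $x$ there is a polynomial $p_x$ of degree at most $m$ with
$$d(\beta(t),p_x(t))\le\phi(|t-x|),\qquad t\in\mathbb R. \tag{3.1}$$
Then $\beta$ has a lift $B\in C^m(\mathbb R)$ with $[B]_{\mathbb R}\le C(m,n,N)$.

**Remark 3.1.** Theorem 3.2 applies to local data after a cutoff. Let $\omega(1)=1$. Suppose that $d(\beta(t),p_x(t))\le K\phi(|t-x|)$ for $x,t$ in a compact interval $J$, where the $p_x$ are any functions with $C^{m+1}(J)$ norm at most $K$. Let $\chi$ be real, smooth and supported in the interior of $J$.

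Then $\chi\beta$ satisfies (3.1) up to a constant factor, which also depends on $\chi$ and $J$. Indeed, use the Taylor polynomial of $\chi p_x$ at $x$ when $x\in J$, and the zero polynomial otherwise.

### 3.1 Matching Finitely Many Dual Factors

The functions $t+\mathbf i\delta$ and $t-\mathbf i\delta$ are Gram factors of the same scalar function. Passing between them by a cutoff at a small scale creates large derivatives. Multiplication by $(t-\mathbf i\delta)/(t+\mathbf i\delta)$ turns one into the other at no cost. The next two lemmas provide such multipliers in general.

**Lemma 3.1.** Let $p,q$ be polynomials of degree at most $m$ with $d(q(t),p(t))\le K$ on $[-1,1]$. There is a rational $g:\mathbb R\to G_N$ of degree at most $C$ such that $|qg-p|\le C$ on a subset of $[-1,1]$ of measure at least $c$.

*Proof.* Cover $G_N$ by finitely many closed balls of radius $1/2$. One centre $U_0$ has the following property: for all $t$ in a closed set $T$ of measure at least $c$, some $U\in G_N$ satisfies $|U-I|\le1/2$ and $|q(t)U_0U-p(t)|\le K$. Absorb $U_0$ into $q$.

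Write $U=(I+S)(I-S)^{-1}$, with $S^*=-S$ and $|S|\le C$. It follows that, for $t\in T$, the minimum of
$$|q(t)(I+S)-p(t)(I-S)|^2+|S|^2 \tag{3.2}$$
over skew-Hermitian $S$ is at most $C$.

The normal equations of (3.2) are positive definite and polynomial in $t$. So the minimizer $S(t)$ is rational of bounded degree. Take $g=(I+S)(I-S)^{-1}$, which lies in $G_N$. Since $\|(I-S)^{-1}\|_2\le1$, we have $|qg-p|\le C$ on $T$. ∎

**Lemma 3.2.** Let $g:\mathbb R\to G_N$ be rational of degree at most $K$. Let $D$ be a disc with real centre whose boundary contains no pole of $g$. Then $g=g_1g_2$, where $g_1,g_2:\mathbb R\to G_N$ are rational of degree at most $C$ and $g_1(\infty)=I$. The poles of $g_1^{\pm1}$ are poles of $g$ inside $D$, and the poles of $g_2^{\pm1}$ are poles of $g$ outside $D$.

*Proof.* Identify the row space $\mathbb F^N$ with $\mathbb R^{N'}$, so that $g(t)\in SO(N')$. The poles of $g$ are nonreal and occur in conjugate pairs. Let $D^+$ be the upper half of $D$, and put $b_\zeta=(z-\zeta)/(z-\bar\zeta)$. Let $b$ be the product of the $b_\zeta$ over the poles in $D^+$, each repeated according to its order.

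The function $H=bg$ is holomorphic in $D^+$ and unitary on $\mathbb R$, and $\det H=b^{N'}$. If $H(\zeta)$ is singular at some $\zeta\in D^+$, take a unit vector $v$ with $v^*H(\zeta)=0$ and replace $H$ by
$$\big(I+(b_\zeta^{-1}-1)vv^*\big)H .$$
This keeps $H$ holomorphic in $D^+$ and unitary on $\mathbb R$, and divides its determinant by $b_\zeta$.

After $N'\deg b$ steps we reach a function $g_2$ that is holomorphic and invertible in $D^+$. By $g_2(z)^{-1}=g_2(\bar z)^*$, the same holds in $D$. The function $g_1=gg_2^{-1}$ is the product of $b^{-1}$ and the inverses of the elementary factors. This proves the assertions about degrees, poles and $g_1(\infty)$.

It remains to show that the factors lie in $G_N$. Liouville's theorem shows that a factorization with these pole conditions and this normalization is unique. Hence $g_1(z)=\overline{g_1(\bar z)}$, and $g_1$ commutes with every constant invertible matrix that commutes with $g$. In particular, $g_1(t)$ is real orthogonal and $\mathbb F$-linear. It is connected to $g_1(\infty)=I$, so it lies in $G_N$. Then so does $g_2(t)$. ∎

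**Lemma 3.3.** Assume (3.1), and let $E\subset\mathbb R$ be nonempty with at most $K$ points. There is $P\in C^m(\mathbb R)$ such that
$$[P]_{\mathbb R}\le C,\qquad d(P(t),\beta(t))\le C\phi(\operatorname{dist}(t,E)). \tag{3.3}$$

*Proof.* We use induction on the number of points. For $E=\{e\}$, take $P=p_e$.

Otherwise choose $e\in E$, put $E_1=E\setminus\{e\}$, and let $P_1$ satisfy (3.3) for $E_1$. Rescale at $(e,\operatorname{dist}(e,E_1))$, so that $e=0$ and $\operatorname{dist}(0,E_1)=1$. Let $q$ be the Taylor polynomial of degree $m$ of $P_1$ at $0$. Then $d(q,p_0)\le C$ on $[-1,1]$. Lemma 3.1 gives a rational $g$ with $|qg-p_0|\le C$ on a set of measure at least $c$.

Since $g$ has boundedly many poles, there is a pole-free annulus $a<|z|<a+7\delta$ inside $1/8\le|z|\le1/4$, with $\delta\ge c$. Split $g=g_1g_2$ along its middle circle by Lemma 3.2. Let $\pi$ be the polynomial part of $qg_1$ at infinity. It has degree at most $m$. Put
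$$u=p_0g_2^{-1}-\pi,\qquad v=qg_1-\pi .$$
Then $u$ is holomorphic for $|z|<a+7\delta$. The function $v$ is holomorphic for $|z|>a$ and vanishes at infinity. Moreover,
$$v-u=(qg-p_0)g_2^{-1}.$$

By Lemma 2.2(a), the right side and $g_1$ are bounded by $C$ for $a+\delta\le|z|\le a+6\delta$. Cauchy's formula separates the two parts of the Laurent series. It gives $|u|\le C$ for $|z|\le a+5\delta$ and $|v|\le C$ for $|z|\ge a+2\delta$. On the latter set, $|g_1|\le C$ by the maximum principle. These bounds do not depend on the sizes of $q$ and $p_0$.

Take a smooth cutoff $\chi$ equal to $1$ for $|t|\le a+3\delta$ and to $0$ for $|t|\ge a+4\delta$. Define
$$P=\chi\,p_0g_2^{-1}+(1-\chi)P_1g_1 . \tag{3.4}$$
Then
$$P-\pi=\chi u+(1-\chi)\big(v+(P_1-q)g_1\big).$$

On the support of $\chi$, the derivatives of $u$ up to order $m+1$ are bounded. On the support of $1-\chi$, we have $|v^{(j)}|+|g_1^{(j)}|\le C|t|^{-j}$ for $j\le m+1$. Also $[P_1-q]\le C$, and $|(P_1-q)^{(j)}(t)|\le C|t|^{m-j}\omega(|t|)$ for $j\le m$. Lemma 2.1(b), with $\rho=1+|t|$, gives $[P]=[P-\pi]\le C$.

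We now check the distance bound.

- Where $\chi=1$, we have $d(P,\beta)\le\phi(|t|)$ and $|t|=\operatorname{dist}(t,E)$.
- Where $\chi=0$, we have $d(P,\beta)=d(P_1,\beta)$ and $\operatorname{dist}(t,E_1)\le9\operatorname{dist}(t,E)$.
- Elsewhere, $|P-p_0g_2^{-1}|\le C$ and $\operatorname{dist}(t,E)\asymp1$.

This proves (3.3). ∎

Algorithm 1 summarizes the induction step, in exact arithmetic and rescaled coordinates.

> **Algorithm 1: Insertion of a Dual Factor**
>
> **Input:** $P_1$ satisfying (3.3) for $E_1$, and a dual factor $p_0$ at a new point $0$ with $\operatorname{dist}(0,E_1)=1$.
>
> 1. Compute the Taylor polynomial $q$ of $P_1$ at $0$.
> 2. Choose $U_0$ as in Lemma 3.1, minimize (3.2) for $qU_0$, and set $g=U_0(I+S)(I-S)^{-1}$.
> 3. Choose a pole-free annulus and split $g=g_1g_2$.
> 4. Form $P$ by (3.4).
>
> **Output:** $P$ satisfying (3.3) for $E_1\cup\{0\}$.

### 3.2 Choice of the Points

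The constant in Lemma 3.3 depends on the number of points. We show that boundedly many points capture all abrupt changes of the singular values.

Call $(y,h)$ *$K$-regular* if
$$\sigma_i(\beta(t))\le K\big(\sigma_i(\beta(y))+\phi(h)\big)\qquad\text{for all } i \text{ and all } |t-y|\le h/K .$$
Replacing $h$ by a comparable number changes $K$ only by a bounded factor.

**Lemma 3.4.** There is $K=K(m,n)$ with the following property. Assume (3.1), and let $x_0\in\mathbb R$ and $h>0$. Then there are $\ell\in[h/K,h]$ and a set $E\subset[x_0-h,x_0+h]$ with at most $K$ points such that $\rho=\operatorname{dist}(\cdot,E)$ satisfies

- $\rho(x_0)\le\ell/2$;
- $(y,\rho(y))$ is $K$-regular for every real $y$ with $0<\rho(y)\le\ell$.

*Proof.* For fixed $x$, let $s_i(t)$ be the $i$th elementary symmetric function of the squared singular values of $p_x(t)$. It is a polynomial of degree at most $2mi$, and $s_i\asymp(\sigma_1\cdots\sigma_i)^2$.

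List the complex zeros of those $s_i$ that do not vanish identically. There are at most $\kappa=mn(n+1)$ of them. Let $r_k(x)$ be the $k$th smallest of their distances from $x$. Set $r_0=0$, and set $r_k=\infty$ when the list is shorter than $k$.

Suppose that $r_{k+1}(x)\ge h$. Then
$$(y,|y-x|)\text{ is } C\text{-regular whenever } y\ne x \text{ and } 2r_k(x)\le|y-x|\le h/2. \tag{3.5}$$
Indeed, the open disc of radius $|y-x|/2$ about $y$ contains no listed zero. So each nonzero $s_i$, and hence each nonzero $\sigma_i(p_x)$, varies by a bounded factor on $|t-y|\le|y-x|/4$. Condition (3.1) transfers this to $\beta$.

We prove by induction on $k$ that the conclusion holds with a constant $K_k$ whenever $r_{k+1}\ge h$ on $[x_0-h,x_0+h]$. For $k=\kappa$ this hypothesis is automatic. For $k=0$, take $E=\{x_0\}$ and $\ell=h/2$.

Let $k\ge1$ and $\theta=1/100$. If $r_k\ge\theta h$ on $[x_0-\theta h,x_0+\theta h]$, apply the case $k-1$ with $\theta h$ in place of $h$.

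Otherwise, start at a point $x_1$ of this interval with $r_k(x_1)<\theta h$. As long as possible, choose $x_{j+1}$ with
$$|x_{j+1}-x_j|\le3r_k(x_j),\qquad r_k(x_{j+1})<r_k(x_j)/2 .$$
All these points lie within $7\theta h$ of $x_0$. Set $\ell=h/4$.

If the sequence is infinite, let $x$ be its limit and take $E=\{x\}$. Regularity follows from (3.5) at $x_j$ for large $j$. If the sequence stops at a point $x$ with $r_k(x)=0$, the set $E=\{x\}$ again works.

It remains to treat a last point $x$ with $r=r_k(x)>0$. Then $r_k\ge r/2$ on $[x-3r,x+3r]$. Choose a net of boundedly many points $x'$ in $[x-2r,x+2r]$, with mesh at most $r/(4K_{k-1})$. Apply the case $k-1$ to each pair $(x',r/2)$, obtaining $E'$ and $\ell'$. Let $E\subset[x-3r,x+3r]$ be the union of the sets $E'$. Then $\rho(x_0)\le10\theta h\le\ell/2$.

Let $0<\rho(y)\le\ell$. There are three cases.

- If $\rho(y)\le r/(2K_{k-1})$, then $\rho(y)=\operatorname{dist}(y,E')\le\ell'$ for some $E'$, and the induction hypothesis applies.
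- If $\rho(y)>r/(2K_{k-1})$ and $|y-x|\le2r$, a nearby net point gives $\rho(y)\le\operatorname{dist}(y,E')\le\ell'\le r/2$. These distances are comparable, so the induction hypothesis again applies.
- If $\rho(y)>r/(2K_{k-1})$ and $|y-x|>2r$, then $\rho(y)\asymp|y-x|$ and $|y-x|\le h/2$. So (3.5) applies. ∎

### 3.3 Elimination of One Row

Assume that $G_N$ is nontrivial. Call $X_0$ *normalized* if $X_0=\operatorname{diag}(\sigma,Y)$ with $\sigma=\sigma_1(X_0)>0$. By the singular value decomposition, every nonzero matrix can be normalized by a unitary matrix on the left and an element of $G_N$ on the right. Such constant changes do not affect our estimates. Write $\mathcal B_r=\{X:|X-X_0|\le r\sigma\}$.

For $X\in\mathcal B_{1/2}$, apply Gram–Schmidt to the first row of $X$, followed by the coordinate rows $\mathbf e_2,\dots,\mathbf e_N$. The resulting rows form a matrix $Q(X)\in G_N$. Put
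$$\Phi(X)=XQ(X)^*=\mathcal M(F(X),Z(X)).$$
Here $\mathcal M(f,Z)$ has first column $f$, zeros in the rest of its first row, and lower right block $Z\in\mathbb F^{(n-1)\times(N-1)}$. The block $Z$ may be empty. This is one Cholesky step for $XX^*$, carried out on the factor.

**Lemma 3.5.**

(a) For $X,Y\in\mathcal B_{1/2}$, we have $d(X,Y)=0$ if and only if $F(X)=F(Y)$ and $d(Z(X),Z(Y))=0$. For $X,Y\in\mathcal B_{1/8}$,
$$|F(X)-F(Y)|+d(Z(X),Z(Y))\le Cd(X,Y),\qquad\sigma_i(Z(X))\asymp\sigma_{i+1}(X).$$

(b) Let $\omega(1)=1$, and let $p$ be $K$-algebraic on $J$ with values in $\mathcal B_{1/8}$. Then $\Phi(p)$ is $C$-algebraic, $\|Q(p)\|_J\le C$ and $\|\Phi(p)\|_J\le C\sigma$. If $\sup_J|w|\le\sigma/8$ and $\|w\|_J\le K\sigma$, then
$$\|\Phi(p+w)-\Phi(p)\|_J+\sigma\|Q(p+w)-Q(p)\|_J\le C\|w\|_J . \tag{3.6}$$

*Proof.* The maps $Q$ and $\Phi$ are positively homogeneous of degrees $0$ and $1$. They are built from arithmetic operations and square roots. For $\sigma=1$, they are holomorphic and bounded on a complex neighbourhood of $\mathcal B_{1/2}$ of fixed width.

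(a) If $\Phi(Y)=\Phi(X)W$ with $W\in G_N$, comparison of first rows gives $W=\operatorname{diag}(1,W_1)$ with $W_1\in G_{N-1}$. This proves one direction of the first assertion, and the other is immediate.

For the distance bound, replace $Y$ by the point of $YG_N$ nearest to $X$. That point lies in $\mathcal B_{3/8}$, where $\Phi$ is $C$-Lipschitz.

Finally, let $a\asymp\sigma$ be the norm of the first row of $X$. Then $\Phi(X)=T\operatorname{diag}(a,Z(X))$ with $|T|+|T^{-1}|\le C$ and $|Z(X)|\le Ca$. This gives the comparison of singular values.

(b) By Lemma 2.2(b), $p/\sigma$ is bounded and Lipschitz on a complex neighbourhood of $J$. The first assertions follow. For (3.6), use
$$\Phi(p+w)-\Phi(p)=\int_0^1D\Phi\big((p+sw)/\sigma\big)\,w\,ds$$
and the same formula for $\sigma Q$. The argument $(p+sw)/\sigma$ is bounded in $\|\cdot\|_J$. ∎

The next lemma joins two exact lifts that are close to the same, possibly very large, function.

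**Lemma 3.6.** Let $\omega(1)=1$, and let $p$ be $K$-algebraic on $J$. Suppose that $d(B_1,B_2)=0$ on $J$ and $\|B_i-p\|_J\le K$ for $i=1,2$. Then $B_1$ has a lift $B$ that equals $B_1$ near the left endpoint, equals $B_2$ near the right endpoint, and satisfies $\|B-p\|_J\le C$.

*Proof.* We use induction on $N$. If $G_N$ is trivial or the matrices are empty, then $B_1=B_2$. In general it suffices to join the lifts on a subinterval, keeping $B_1$ to its left and $B_2$ to its right.

*Case 1: $\sigma=\max_J\sigma_1(p)\ge8K$.* Normalize the value $X_0$ of $p$ at a maximum point. By Lemma 2.2(b), $p$ stays in $\mathcal B_{1/8}$ on a subinterval of length at least $c$. We work on that subinterval.

Lemma 3.5 gives $F(B_1)=F(B_2)$ and $d(Z(B_1),Z(B_2))=0$, together with $\|\Phi(B_i)-\Phi(p)\|\le C$. By induction, join $Z(B_1)$ to $Z(B_2)$ by a lift $Z_0$ with $\|Z_0-Z(p)\|\le C$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ near the left endpoint and to $0$ near the right endpoint. Put
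$$w=\chi B_1+(1-\chi)B_2-p,\qquad M=\mathcal M(F(B_1),Z_0),\qquad B=M\,Q(p+w).$$
This is a lift with the required behaviour at both ends. By (3.6), both terms in
$$B-p=(M-\Phi(p))\,Q(p+w)+\Phi(p)\big(Q(p+w)-Q(p)\big)$$
have norm at most $C$.

*Case 2: $\max_J\sigma_1(p)<8K$.* Now $\|p\|_J$ and $\|B_i\|_J$ are bounded. Every lift has $|B|=|B_1|$, so by (2.2) it suffices to bound $[B]$. If $B_1$ vanishes on the middle half of $J$, so does $B_2$, and we join them there.

Otherwise choose $x$ in the middle half with $B_1(x)\ne0$. The ratio $\sup_{|t-x|\le r}|B_1(t)|/\phi(r)$ is continuous in $r$. It tends to infinity as $r\to0$ and is at most $C$ at $r=|J|/4$. Choose $r\le|J|/4$ at which it lies in $[1,C]$, and rescale at $(x,r)$. Then $\sup|B_1|\ge1$ and $\|B_i\|\le C$ on $[-1,1]$.

Normalize $X_0=B_1(y)$ at a maximum point $y$ of $|B_1|$, and write $B_2(y)=X_0U$ with $U\in G_N$. On an interval of length at least $c$, both $B_1$ and $B_2U^*$ stay in $\mathcal B_{1/8}$. On its left half, the construction of Case 1 with the constant function $p=X_0$ joins $B_1$ to $B_2U^*$.

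On the right half use $B_2U(t)$, where $U(t)$ is a smooth path from $U^*$ to $I$ that is constant near its ends. Its derivatives can be bounded uniformly, because $G_N$ is compact and connected. ∎

**Lemma 3.7.** Let $\rho\ge0$ be 1-Lipschitz, let $[P]_{\mathbb R}\le K$, and let $J$ be an interval. Suppose that each $y\in J$ satisfies one of the following.

- $\rho(y)=0$ and $d(P(y),\beta(y))=0$.
- $\rho(y)>0$, and $\beta$ has a lift $B_y$ on $|t-y|\le\rho(y)/K$ such that $B_y-P$, rescaled at $(y,\rho(y))$, has norm at most $K$.

Then $\beta$ has a $C^m$ lift $B$ on $J$ with $[B]_J\le C$.

*Proof.* In each component of $J\cap\{\rho>0\}$, take a maximal sequence, in both directions, with $y_{i+1}-y_i=\rho(y_i)/(4K)$. It can accumulate only at zeros of $\rho$.

Both $B_{y_i}$ and $B_{y_{i+1}}$ are defined on $[y_i,y_{i+1}]$. After rescaling, join them there by Lemma 3.6, taking for $p$ a Taylor polynomial of $P$ of degree $m$. If the sequence ends before an endpoint of $J$, its last lift covers the remaining segment. Set $B=P$ where $\rho=0$, and apply Lemma 2.1(b) to $B-P$. ∎

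The last lemma corrects an approximate lift near a regular point.

**Lemma 3.8.** Assume Theorem 3.2 for all widths less than $N$. Let $\omega(1)=1$, and let $J=[-a,a]$ with $1/K\le|J|\le K$. Suppose that $p$ and $p_x$, for $x\in J$, are $K$-algebraic on $J$. Suppose also that, for all $t,x\in J$ and all $i$,
$$d(\beta(t),p(t))\le K,\qquad d(\beta(t),p_x(t))\le K\phi(|t-x|),$$
$$\sigma_i(\beta(t))\le K\big(\sigma_i(\beta(0))+1\big).$$
There is a threshold $\Lambda_K$, depending only on $K,m,n,N$, such that if $\sigma_1(\beta(0))\ge\Lambda_K$, then $\beta$ has a lift $B$ on $[-c,c]$ with $\|B-p\|\le C$. If Theorem 3.2 also holds for width $N$, the threshold condition can be dropped.

*Proof.* We use induction on $N$. Empty matrices require no argument.

Suppose that $G_N$ is trivial. The functions $p_x-p$ are bounded and $C$-algebraic, so they are bounded in $C^{m+1}$. Their Taylor polynomials satisfy Lemma 2.1(a) for $\beta-p$. Hence $B=\beta$ works.

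Now let $G_N$ be nontrivial. Choose $\Lambda_K\ge1$ so that all the distances in the hypotheses are at most $\Lambda_K/32$.

Suppose that $\sigma=\sigma_1(\beta(0))\ge\Lambda_K$, and normalize $X_0=\beta(0)$. Multiply $p$ and each $p_x$ by constants in $G_N$ so that their values at $0$ lie in $\mathcal B_{1/32}$. The change of $p$ is undone at the end.

These functions are bounded by $C\sigma$ on $J$. By Lemma 2.2(b), they stay in $\mathcal B_{1/16}$ on some $[-c,c]$. On that interval, replace $\beta(t)$ by the point of its orbit nearest to $p(t)$, which lies in $\mathcal B_{1/8}$. Lemma 3.5 gives
$$|F(\beta)-F(p_x)|+d(Z(\beta),Z(p_x))\le C\phi(|t-x|),$$
$$|F(\beta)-F(p)|+d(Z(\beta),Z(p))\le C .$$

The argument for the trivial group gives $\|F(\beta)-F(p)\|\le C$. By Lemma 3.5, the data $Z(\beta),Z(p),Z(p_x)$ satisfy the present hypotheses with width $N-1$ and a larger $K$. No threshold is needed at that width. So, on a smaller interval, $Z(\beta)$ has a lift $Z_0$ with $\|Z_0-Z(p)\|\le C$. The required lift is
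$$B=\mathcal M(F(\beta),Z_0)\,Q(p).$$

Finally, suppose that $\sigma_1(\beta(0))<\Lambda_K$ and that Theorem 3.2 holds for width $N$. Then $\beta$ is bounded, and $p$ and the $p_x$ are bounded in $C^{m+1}$. Remark 3.1 gives a lift on $[-a/2,a/2]$ with $[B]\le C$. Inequality (2.2) completes the proof. ∎

### 3.4 Proof of the Criterion

*Proof of Theorem 3.2.* We use induction on $N$, for all $n$ at once. When $G_N$ is trivial, the theorem is Lemma 2.1(a).

Let $\Lambda>1$ be a constant to be chosen. Define
$$\tau(t)=\phi^{-1}(|\beta(t)|/\Lambda),\qquad R(x)=\sup_t\big(\tau(t)-|t-x|\big).$$
The function $\beta$ is bounded, so $R$ is finite. It is nonnegative and 1-Lipschitz, and
$$|\beta(x)|\le\Lambda\phi(R(x)). \tag{3.7}$$

We also have
$$\sup_{|t-x|\le r}|\beta(t)|\ge(c\Lambda-C)\phi(r),\qquad0<r\le R(x), \tag{3.8}$$
with constants independent of $\Lambda$. To see this, choose $t$ with $\tau(t)\ge|t-x|+r/2$. By (3.1), $|p_x(t)|\ge(\Lambda-1)\phi(\tau(t))$. Since $\deg p_x\le m$,
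$$\max_{[x-r,x+r]}|p_x|\ge c\,(r/\tau(t))^m|p_x(t)|\ge c(\Lambda-1)\phi(r).$$
A second use of (3.1) gives (3.8).

Fix $x_0$ with $R(x_0)>0$. Apply Lemma 3.4 with $h=R(x_0)/2$, obtaining $E$, $\ell$ and $\rho$. Lemma 3.3 gives an approximate lift $P$ for $E$. Put $J=[x_0-\ell/2,x_0+\ell/2]$.

For $y\in J\setminus E$ we have $0<\rho(y)\le\ell\le R(y)$, so $(y,\rho(y))$ is regular. Rescale at $(y,\rho(y))$, and let $p$ be the Taylor polynomial of degree $m$ of $P$ at $y$. The hypotheses of Lemma 3.8 then hold with a constant $K$ that depends only on $m,n,N$. In particular, $K$ does not depend on $\Lambda$.

Regularity and (3.8) give, in the original coordinates,
$$\sigma_1(\beta(y))\ge(c\Lambda-C)\phi(\rho(y)).$$
Fix $\Lambda$ so that $c\Lambda-C\ge\Lambda_K$. Lemma 3.8 now gives a lift $B_y$ on $|t-y|\le c\rho(y)$ for which $B_y-P$ has bounded rescaled norm. On $E$, (3.3) gives $d(P,\beta)=0$. By Lemma 3.7, $\beta$ has a lift on $J$ with seminorm at most $C$.

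We have $|J|\asymp R(x_0)$. By (3.7) and (2.2), this lift has bounded norm after rescaling at $(x_0,R(x_0))$. Also $\beta=0$ where $R=0$. Apply Lemma 3.7 once more, on $\mathbb R$, with $P=0$ and $\rho=R$. This gives the required lift. ∎

*Proof of Theorem 3.1.* If $B$ is a $C^m$ factor, its Taylor polynomials satisfy (2.1).

Conversely, choose any pointwise Gram factor $\beta(t)$ of width $N$. By the rank assumption, the left side of (2.1) equals $d(p_x(t),\beta(t))$. On a compact interval, (2.1) bounds $\beta$ and then bounds all the polynomials $p_x$ uniformly. So Remark 3.1 and Theorem 3.2 give a lift of the stated class near each point of $I$.

Choose a locally finite chain of such intervals that covers $I$. Join consecutive lifts on disjoint compact subintervals of their overlaps, using Lemma 3.6 with $p=0$ and a modulus common to the two lifts. ∎

## 4 Compression and Regularity of Gram Factors

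In this section $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Put $N_{\mathbb C}=n$ and $N_{\mathbb R}=n+1$. The Bures metric [2] on positive semidefinite matrices is given by
$$d_B(A,H)^2=\operatorname{tr}A+\operatorname{tr}H-2\operatorname{tr}\big(A^{1/2}HA^{1/2}\big)^{1/2}.$$
If $X\in\mathbb F^{n\times N}$ and $\operatorname{rank}A\le N$, the solution of the Procrustes problem gives
$$\min\{|X-Y|:YY^*=A\}=d_B(A,XX^*). \tag{4.1}$$
In particular, $d_B(A,H)\le|A^{1/2}-H^{1/2}|\le\sqrt n\,\|A-H\|_2^{1/2}$.

### 4.1 Compression without Loss of Derivatives

Square-root filters reduce a wide Gram factor by triangularization, and differentiating this step at singular matrices requires special treatment [7]. Along a curve, the following theorem gives a reduced factor that is as smooth as the original one.

**Theorem 4.1.** Let $A:I\to\mathbb F^{n\times n}$ be positive semidefinite on an open interval, with $\mathbb F=\mathbb R$ or $\mathbb C$. The following conditions are equivalent.

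(1) $A$ has a $C^m$ Gram factor of some finite width.

(2) For each compact interval $J\subset I$ there are a modulus $\omega$ and matrix polynomials $\Pi_x$ over $\mathbb F$, of degree at most $2m$ and positive semidefinite on $\mathbb R$, such that $d_B(A(t),\Pi_x(t))\le\phi(|t-x|)$ for $x,t\in J$.

(3) $A$ has uniform dual factors of order $m$ and width $N_{\mathbb F}$.

(4) $A$ has a $C^m$ Gram factor of width $N_{\mathbb F}$.

The same holds for $C^{m,\omega}$, with the moduli restricted to constant multiples of $\omega$.

*Proof.* $(1)\Rightarrow(2)$: Let $q_x$ be the Taylor polynomials of degree $m$ of the factor. Take $\Pi_x=q_xq_x^*$ and use (4.1).

$(2)\Rightarrow(3)$: Lemma 2.3 gives $\Pi_x=p_xp_x^*$, where $p_x$ has width $N_{\mathbb F}$ and degree at most $m$. Use (4.1) again.

$(3)\Rightarrow(4)$: Apply Theorem 3.1. Its rank assumption holds automatically at this width.

$(4)\Rightarrow(1)$: This is immediate. ∎

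**Remark 4.1.** For $n=1$, the theorem says that every finite sum of squares in the ring $C^m(I,\mathbb R)$ is a sum of two squares in that ring. Such a sum is in general only $C^m$, so Bony's theorem does not apply to it.

### 4.2 Matrix Functions of Class $C^{2m}$

To verify the criterion, we need a single polynomial at each point that works at all scales.

**Lemma 4.1.** Let $a>0$. Let $h_j>0$ be finitely or countably many distinct numbers, and let $\eta_j>0$ satisfy $\sum\eta_j<\infty$. Put
$$\nu(t)=a^2t^{2m+2}+\sum_j\frac{\eta_j^2t^{2m+2}}{t^2+h_j^2},\qquad\omega(h)=ah+\sum_j\eta_j\min(1,h/h_j).$$
Suppose that $A(t)\succeq0$ and $\|A(t)-T(t)\|_2\le\nu(t)$ on $\mathbb R$, where $T$ is a Hermitian matrix polynomial of degree at most $2m+1$. Then there is a complex $n\times n$ polynomial $p$ of degree at most $m$ with
$$d_B(A(t),p(t)p(t)^*)\le C|t|^m\omega(|t|).$$

*Proof.* Obtain $\nu_k\ge\nu$ by replacing each term with $j>k$ by $\eta_j^2t^{2m}$. The function $H=T+2\nu_kI$ is rational. It satisfies $H\succeq\nu_kI$ and $\|H-A\|_2\le3\nu_k$.

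Clear denominators and apply Lemma 2.3(a). This gives $H=PP^*$ on $\mathbb R$, where $P$ is invertible in the upper half-plane and
$$P(z)=\pi(z)+\sum_{j\le k}\frac{R_j}{z+\mathbf ih_j}.$$
Growth at infinity shows that the polynomial $\pi$ has degree $m+1$, with leading coefficient of spectral norm $\sqrt2\,a$.

The rational function $\eta_jz^{m+1}(z+\mathbf ih_j)^{-1}P(z)^{-1}$ has spectral norm at most $1$ on $\mathbb R$ and has no pole in the upper half-plane. The maximum principle gives
$$\|P(\mathbf ih_j)^{-1}\|_2\le\frac{2}{\eta_jh_j^m}.$$
Take residues at $-\mathbf ih_j$ in the identity $P(z)=H(z)\big(P(\bar z)^*\big)^{-1}$. The residue of $H$ has spectral norm $\eta_j^2h_j^{2m+1}$. Hence $\|R_j\|_2\le2\eta_jh_j^{m+1}$.

Let $q_k$ be the Taylor polynomial of degree $m$ of $P$ at $0$. The Taylor remainder of $(t+\mathbf ih)^{-1}$ has absolute value $|t/h|^{m+1}/|t+\mathbf ih|$. Therefore $\|P(t)-q_k(t)\|_2\le2|t|^m\omega(|t|)$, and
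$$d_B(A,q_kq_k^*)\le\sqrt{3n\nu_k}+2\sqrt n\,|t|^m\omega(|t|).$$

This estimate bounds the $q_k$ on $[-1,1]$, so a subsequence converges to a polynomial $p$. Since $\nu_k\to\nu$ and $\sqrt\nu\le|t|^m\omega(|t|)$, the lemma follows. ∎

**Theorem 4.2.** Let $A:I\to\mathbb F^{n\times n}$ be positive semidefinite on an open interval, with $\mathbb F=\mathbb R$ or $\mathbb C$, and let $m\ge1$.

(a) If $A\in C^{2m}$, then $A=BB^*$ for some $B\in C^m(I,\mathbb F^{n\times N_{\mathbb F}})$.

(b) Let $0<\alpha\le1$. Suppose that $A\in C^{2m,2\alpha}$ if $\alpha\le1/2$, and that $A\in C^{2m+1,2\alpha-1}$ if $\alpha>1/2$. Then $B$ can be taken in $C^{m,\alpha}$.

*Proof.* We verify condition (2) of Theorem 4.1 on a compact interval $J$. After multiplying by a nonnegative cutoff equal to $1$ on $J$, we may assume that $A$ is compactly supported on $\mathbb R$.

(a) Let $T_x$ be the Taylor polynomial of degree $2m$ of $A(x+t)$ at $t=0$. Then
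$$\|A(x+t)-T_x(t)\|_2\le t^{2m}\mu(|t|).$$
Here $\mu$ is nondecreasing, independent of $x$, bounded by some $M^2>0$, and tends to $0$ at $0$.

Take $a=M$ and $\eta_j=2^{1-j}M$ for $j\ge0$. Choose $h_j$ strictly decreasing to $0$ with $\mu(h_j)\le4^{-j-1}M^2$. For $t\ne0$, let $j$ be the least index with $h_j\le|t|$. Then $\mu(|t|)\le4^{-j}M^2\le\eta_j^2/2$, so the remainder is at most $\nu(t)$. Thus Lemma 4.1 applies at every $x$, with the same modulus.

(b) Use the Taylor polynomial of degree $2m$ or $2m+1$, as appropriate. The remainder is at most $M^2|t|^{2m+2\alpha}$ for some $M>0$. Take $a=M$. For $\alpha=1$, no further terms are needed. For $\alpha<1$, take $h_j=2^{-j}$ and $\eta_j=3M2^{-j\alpha}$. Lemma 4.1 applies, and on bounded sets its modulus is at most a constant multiple of $h^\alpha$.

In both cases we obtain complex polynomials $p_x$ after translating back to $x$. For $\mathbb F=\mathbb C$, take $\Pi_x=p_xp_x^*$.

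For $\mathbb F=\mathbb R$, the map $X\mapsto(\operatorname{Re}X,\operatorname{Im}X)$ is an isometry that sends complex Gram factors of the real matrix $A(t)$ to real ones. By (4.1), the polynomials $\Pi_x=\operatorname{Re}(p_xp_x^*)$ satisfy the same estimate. Theorem 4.1 completes the proof. ∎

**Remark 4.2.** A quaternion positive semidefinite matrix $A=A_1+A_2\mathbf j$ satisfies
$$A=\tfrac12\begin{pmatrix}I&-\mathbf jI\end{pmatrix}\begin{pmatrix}A_1&A_2\\-\bar A_2&\bar A_1\end{pmatrix}\begin{pmatrix}I&-\mathbf jI\end{pmatrix}^*,$$
and the middle matrix is complex positive semidefinite. So Theorem 4.2 holds over $\mathbb H$ with width $2n$. We do not claim that this width is optimal.

**Remark 4.3.** The columns of a Gram factor of the Choi matrix are Kraus operators. Hence a $C^{2m}$ curve of completely positive maps on $\mathbb C^{k\times k}$, defined on an open interval, has $k^2$ Kraus operators of class $C^m$. See [19] for the analytic case and for approximate results for Lipschitz curves.

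## 5 Examples

In this section, three exact examples show where the results cannot be strengthened.

**Example 5.1.** The dual equations alone are not sufficient. For the $C^1$ function $A(t)=|t|^{3/2}$, the first-order dual Cholesky equations are solvable at every point. However, every Gram factor has $|B(t)|=|t|^{3/4}$, so none is $C^1$.

More generally, let $0<\gamma<1$. The function $|t|^{2m-\gamma}$ lies in $C^{2m-1,1-\gamma}$, and its Gram factors satisfy $|B(t)|=|t|^{m-\gamma/2}$. Taylor's formula rules this out for $B\in C^m$. So the order $2m$ in Theorem 4.2(a) cannot be lowered. In the same way, $|t|^{2m+2\alpha}$ shows that an exponent $\alpha<1$ in Theorem 4.2(b) cannot be raised.

**Example 5.2.** The triangular shape must be given up. Let $f(t)=e^{-1/t^2}$ and
$$A(t)=\begin{pmatrix}f(t)^2&f(t)\cos(1/t)\\f(t)\cos(1/t)&1\end{pmatrix},\qquad A(0)=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
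This function is smooth and positive semidefinite. Every lower triangular factor $L$ satisfies $|L_{21}(t)|=|\cos(1/t)|$ for $t\ne0$, so it is discontinuous at $0$. On the other hand,
$$B(t)=\begin{pmatrix}f(t)\cos(1/t)&f(t)\sin(1/t)\\1&0\end{pmatrix}$$
is a smooth Gram factor.

**Example 5.3.** The widths in Theorems 4.1 and 4.2 are optimal for $m\ge2$. Width $n$ is necessary whenever $A$ is invertible somewhere. For the real case, [5] provides a nonnegative smooth function $f$ that is not the square of a real $C^2$ function. Put $A=\operatorname{diag}(f,I_{n-1})$. A real square $C^2$ factor would give $f=(\det B)^2$, which is impossible.

## 6 Conclusion

For one-parameter semidefinite matrices on an open interval, uniform dual factors are necessary and sufficient for a $C^m$ Gram decomposition of the same width. This holds over the complex numbers and the quaternions, and over the reals when the width exceeds the rank everywhere. For real and complex matrices, the criterion gives compression without loss of derivatives and the sharp passage from $C^{2m}$ matrices to $C^m$ factors.

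The real case in which the rank reaches the width is not covered. The constants in Theorem 3.2 depend on the matrix size and have not been optimized, and a numerically stable version of the construction remains to be found.

## References

[1] D. Alekseevsky, A. Kriegl, M. Losik, and P. W. Michor. Lifting smooth curves over invariants for representations of compact Lie groups. *Transformation Groups*, 5:103–110, 2000.

[2] R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37:165–191, 2019.

[3] G. Blekherman, D. Plaumann, R. Sinn, and C. Vinzant. Low-rank sum-of-squares representations on varieties of minimal degree. *International Mathematics Research Notices*, 2019(1):33–54.

[4] J.-M. Bony. Sommes de carrés de fonctions dérivables. *Bulletin de la Société Mathématique de France*, 133:619–639, 2005.

[5] J.-M. Bony, F. Broglia, F. Colombini, and L. Pernazza. Nonnegative functions as squares or sums of squares. *Journal of Functional Analysis*, 232:137–147, 2006.

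[6] J.-L. Chern and L. Dieci. Smoothness and periodicity of some matrix decompositions. *SIAM Journal on Matrix Analysis and Applications*, 22:772–792, 2001.

[7] A. Corenflos. Robust automatic differentiation of square-root Kalman filters via Gramian differentials. arXiv:2603.13559, 2026.

[8] C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences USA*, 75:4673–4674, 1978.

[9] M. I. Freidlin. On the factorization of non-negative definite matrices. *Theory of Probability and its Applications*, 13:354–356, 1968.

[10] R. Gutin. Generalizations of singular value decomposition to dual-numbered matrices. *Linear and Multilinear Algebra*, 70:5107–5114, 2022.

[11] C. Hanselka and R. Sinn. Positive semidefinite univariate matrix polynomials. *Mathematische Zeitschrift*, 292:83–101, 2019.

[12] L. Korobenko and E. Sawyer. Sums of squares II: matrix functions. arXiv:2107.12505, 2021.

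[13] S. F. MacDonald. Regularity preserving sum of squares decompositions. arXiv:2303.07998, 2023.

[14] A. Parusiński and A. Rainer. Lifting differentiable curves from orbit spaces. *Transformation Groups*, 21:153–179, 2016.

[15] R. S. Phillips and L. Sarason. Elliptic-parabolic equations of the second order. *Journal of Mathematics and Mechanics*, 17:891–917, 1968.

[16] V. P. Potapov. The multiplicative structure of $J$-contractive matrix functions. *Trudy Moskovskogo Matematicheskogo Obshchestva*, 4:125–236, 1955.

[17] M. Rosenblum and J. Rovnyak. The factorization problem for nonnegative operator valued functions. *Bulletin of the American Mathematical Society*, 77:287–318, 1971.

[18] N. Roytwarf and Y. Yomdin. Bernstein classes. *Annales de l'Institut Fourier*, 47:825–858, 1997.

[19] F. vom Ende. Finite-dimensional Stinespring curves can approximate any dynamics. arXiv:2306.03667, 2023.

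[20] R. Xu, Y. Wei, and H. Yan. LU decomposition and generalized Autoone-Takagi decomposition of dual matrices and their applications. arXiv:2501.04324, 2025.
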